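# The Cost of a Causal Order: Outcome-Preserving Translations of Game Trees into Perfect-Recall Causal Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal game places its variables in a fixed order, whereas the order of moves in a game tree may be random and hidden. Hammond et al. translate game trees into multi-agent influence diagrams (MAIDs), the models underlying causal games. We study translations that must also preserve the *distribution of outcomes* and give the agents good recall. The input is a two-agent perfect-recall tree with $N$ nodes, and size is the number of entries in the agents' policy tables. We ask three questions.

i) What does an exact translation cost?

ii) Does allowing a constant error help?

iii) What if only unilateral deviations need to be represented?

For i), sufficient recall can be obtained with size $2N$, but perfect recall requires size $2^{N^{\Theta(1)}}$ in the worst case. For ii), this bound persists at total variation error $1/200$. For iii), and any fixed error in $(0,1/10]$, the worst-case size with perfect recall is
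$$2^{N^{1/(\log^* N)^{\Theta(1)}}}.$$
The lower bounds allow the game to be rewritten arbitrarily, and hold for every timeable perfect-recall game as the target. They do not cover translations that preserve only the expectation of one fixed payoff function.

## 1 Introduction

Causal games [1] describe strategic interactions by directed acyclic graphs. One argument for them is that little is lost by leaving game trees behind: extensive-form games (EFGs) can be converted into MAIDs [1, Section 6], and with suitably encoded tables the description need not grow [2].

One would like such a conversion to do two further things. It should preserve the probabilities of outcomes, since these are what causal queries ask about. It should also preserve perfect recall, on which the standard algorithms for sequential games rely. We determine how far these requirements are compatible with a small representation.

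The obstacle is that a graph has a topological order, and an agent with perfect recall can read this order as a clock. If the tree hides who moves first, the clock may reveal it. We show that this cannot be avoided cheaply by merging moves, splitting them, or asking the agents about situations that never arise.

### 1.1 Contributions

i) What does an exact translation cost?

- Every two-agent perfect-recall tree has an outcome-preserving MAID of linear size with sufficient recall (Proposition 1).
- With perfect recall, size $2^{\Omega(N^{1/28})}$ can be necessary (Theorem 1). The normal form is therefore optimal up to the power of $N$ in the exponent.

ii) Does allowing a constant error help?

- The same lower bound holds for every error up to $1/200$ (Theorem 1).

iii) What if only unilateral deviations need to be represented?

- For fixed error in $(0,1/10]$ and large $N$, size $2^{N^{7/\log^*N}}$ suffices with perfect recall, and size $2^{N^{1/(\log^*N)^5}}$ can be necessary (Theorem 2).

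Proofs are in Appendix A.

### 1.2 Related Work

The closest work is by Jakobsen, Sørensen and Conitzer [3]. They show that some perfect-recall trees cannot be timed without leaking information. Random timings make the leak small, but may need a duration that is a tower of exponentials, with height growing in the number of players. Their bounds concern a *fixed tree*, and so leave open whether a different small game could take its place. Ours concern all such replacements. Kovařík et al. [6] relate timeable perfect-recall games to factored-observation stochastic games, and Fox et al. [7] study MAIDs without perfect recall.

Our upper bound combines the coalescing of moves [15] with random sets constructed by Jakobsen [4] and by Gravin, Sun and Tang [5]. Lemma 1 draws on pointer chasing [9] and Marton's coupling argument [10]. Lemma 2 is a relative of the tower bound in [3]. Its proof borrows the stepping-up map [11], the recursion behind private interior point algorithms [12], the exponential mechanism [13], and the idea of repeating a no-signalling test [14].

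## 2 Background

All games are finite and have two agents, Alice and Bob. Strategies and policies are behavioural. By Kuhn's theorem [8], under perfect recall any mixture of strategies can be replaced by a single strategy that gives the same outcomes against every opponent. We write $\mathrm{tv}$ for total variation distance. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, and let $\log^*N$ be the least $k$ with $\mathrm{tow}(k)\ge N$.

A **MAID** [2] is a directed acyclic graph of chance, decision and utility variables, with conditional distributions for the non-decision variables. A *context* of a decision is a value of its parents. It is *feasible* if some policy profile gives it positive probability.

A MAID has **perfect recall** if each agent's decisions can be ordered so that each observes the earlier ones and their parents. For two decisions $D,D'$ of one agent, say that $D$ *relies on* $D'$ if a new parent of $D'$ is d-connected to that agent's utility descendants of $D$, given $D$ and its parents. The MAID has **sufficient recall** if this relation is acyclic. Causal games are MAIDs with a causal interpretation, so our lower bounds apply to them.

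**Definition 1** ([3]). An EFG is **timeable** if its information sets can be numbered $1,2,\dots$ so that the numbers increase along every play.

Unfolding a perfect-recall MAID along a topological order gives a timeable perfect-recall EFG whose information sets are the feasible contexts.

## 3 Outcome-Preserving Translations

### 3.1 Equivalences

**Definition 2.** A **model** $\mathcal F$ of an EFG $\mathcal E$ is a MAID or an EFG in which each play determines an **outcome** $O$, which is a leaf of $\mathcal E$. Its **size** is the number of pairs consisting of a feasible context, or an information set, and an action available there.

A timeable EFG has at least as many nodes as its size, and unfolding a MAID preserves its size.

**Definition 3.** Suppose each agent $i$ has a map $f^i$ from strategies in $\mathcal E$ to strategies in $\mathcal F$, and a map $g^i$ in the other direction. Strategies $\sigma^i$ and $\pi^i$ are *matched* if $\pi^i=f^i(\sigma^i)$ or $\sigma^i=g^i(\pi^i)$.

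- $\mathcal F$ is **$\varepsilon$-equivalent** to $\mathcal E$ if, for some such maps, the outcome distributions of $\sigma$ and $\pi$ are within $\varepsilon$ in total variation whenever both agents' strategies are matched.
- It is **unilaterally $\varepsilon$-equivalent** if this is required only when, in addition, $\pi^i=f^i(\sigma^i)$ for at least one agent.

The natural mappings of [1] preserve expected utilities. If one mapping does so for every assignment of payoffs to outcomes, then it gives a $0$-equivalence. Thus Definition 3 asks that a translation remain valid under pre-policy interventions on the payoffs.

The unilateral version suffices to transfer equilibria. Suppose payoffs lie in $[0,1]$ and $\sigma$ is a Nash equilibrium of $\mathcal E$. Every deviation from $f(\sigma)$ is imitated to within $\varepsilon$ by a deviation from $\sigma$, so $f(\sigma)$ is a $2\varepsilon$-Nash equilibrium.

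### 3.2 The Cost of Recall

**Proposition 1.** Every two-agent perfect-recall EFG with $N$ nodes is $0$-equivalent to a sufficient-recall MAID of size at most $2N$, in which each agent's utility variables sum to their payoff at $O$. It is also $0$-equivalent to a perfect-recall MAID of size at most $2^{N+1}$.

The exponential in the second statement cannot be removed.

**Theorem 1.** There is a constant $c>0$ such that, for all large $N$, some two-agent perfect-recall EFG with at most $N$ nodes has the following property. For $\varepsilon\le 1/200$, every $\varepsilon$-equivalent perfect-recall MAID, and every $\varepsilon$-equivalent timeable perfect-recall EFG, has size at least $2^{cN^{1/28}}$.

Unilateral equivalence has an intermediate cost.

**Theorem 2.** Fix $0<\varepsilon\le 1/10$. For all large $N$:

(a) Every two-agent perfect-recall EFG with at most $N$ nodes has a unilaterally $\varepsilon$-equivalent perfect-recall MAID of size at most $2^{N^{7/\log^*N}}$.

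(b) For some such EFG, every unilaterally $\varepsilon$-equivalent perfect-recall MAID or timeable perfect-recall EFG has size at least $2^{N^{1/(\log^*N)^5}}$.

## 4 Relay Games

### 4.1 The Construction

A *word* is a string with $m$ letters $A$ and $m$ letters $B$. Let $w$ be a distribution on words with support $W$, where $|W|\ge2$, and let $n\ge2$.

**Example 1** (Relay Game). The game $\mathcal R(w,n)$ proceeds as follows.

1. Each agent secretly chooses $m+2$ *decoys* in $\mathbb Z_n$. Chance secretly draws a word $\rho$ from $w$.
2. The agents move in the order $\rho ABAB$. At their $j$th move, an agent is shown a *query* and chooses an *answer* in $\mathbb Z_n$. If the preceding letter belongs to the opponent, the query is the answer the opponent has just given. Otherwise it is the opponent's $j$th decoy.
3. At their last move, each agent also chooses a *report* in $\mathbb Z_n$, which the opponent never sees.

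Agents remember their own choices and queries, and see nothing else.

This game has at most $2|W|n^{4m+10}$ nodes. An agent's *record* consists of their decoys, queries and answers. Under *uniform play*, all choices are uniformly random. If Bob plays uniformly, then Alice's queries are independent and uniform whatever she does. Her private randomness, record and report are then jointly independent of $\rho$. The same holds with the agents exchanged.

### 4.2 Extracting a Clock

A *schedule* is a non-decreasing vector of $m$ non-negative integers. Schedules $(a,b)$ **realise** $\rho$ if $a_j<b_i$ whenever the $j$th $A$ precedes the $i$th $B$, and $b_i<a_j$ otherwise.

The next lemma says that every small timeable model contains schedules that realise the hidden word, and that the agents can write information about their schedules into their reports. A *key* $K$ assigns an element of $\mathbb Z_n$ to each string of $m+2$ queries. An agent's *decoded report* is their report minus the value of their key at their queries.

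**Lemma 1.** Let $\mathcal F$ be a timeable perfect-recall EFG of size $S$ that is unilaterally $\varepsilon$-equivalent to $\mathcal R(w,n)$. Put
$$\ell=\ln(S+3),\qquad \eta=24|W|(m+2)^2\ell/\sqrt n .$$
There is a distribution $Q$ on triples $(O,a,b)$ with the following properties.

(i) The law of $O$ is within $\varepsilon$ of uniform play. The schedules $(a,b)$ realise the word of $O$. The entries of $a$ are even, those of $b$ are odd, and all are below $2S+4m+2$.

(ii) Let $\mu^A,\mu^B$ be any functions from a record and a schedule to $\mathbb Z_n$. There are independent random pairs $(\pi^A,K^A)$ and $(\pi^B,K^B)$, each a pure strategy in $\mathcal F$ and a key, whose outcome extends to a triple with law $Q$. Except with probability $\varepsilon+\eta$, each agent's decoded report equals $\mu^i$ of their record and schedule.

(iii) The law of $(\pi^A,K^A,O)$ in (ii) is unchanged if $\pi^B$ is replaced by $f^B(y)$, where $y$ is an independent random pure strategy that reproduces uniform play. The same holds with the agents exchanged.

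For Theorem 1 we use only the words $AB$ and $BA$. A random clock can hide this choice from each agent, but it then correlates the agents in a way that the tree does not permit.

### 4.3 Clocks That Must Leak

Unilateral equivalence tolerates such correlation. For Theorem 2 we need an order that cannot be hidden from the agents individually. Define $\mathrm{Leak}_T(w)$ as the minimum of
$$\Delta=\mathrm{tv}\big(\mathrm{law}(\rho,a),\,w\otimes\mathrm{law}(a)\big)+\mathrm{tv}\big(\mathrm{law}(\rho,b),\,w\otimes\mathrm{law}(b)\big)$$
over random triples in which $\rho\in W$ and $(a,b)$ realises $\rho$ with entries below $T$.

**Lemma 2.** For all large $k$ there is a distribution $w$ with $m=O(k^4\log k)$, $|W|=2^{O(k^2)}$ and $\mathrm{Leak}_{\mathrm{tow}(k)}(w)\ge0.9$.

This explains the rate in Theorem 2. Polynomially many moves in $\log^*N$ defeat every available clock, and a relay game with that many moves has room for $n=N^{1/(\log^*N)^{O(1)}}$. Conversely, any tree can be compressed to $q$ moves per agent at a cost of roughly $2^{N^{1/q}}$. A short random clock hides the order when $q$ is a small multiple of $\log^*N$.

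## 5 Discussion

### 5.1 Advantages and Disadvantages of a Causal Order

Sufficient recall is usually viewed as a way to model agents who forget. Proposition 1 and Theorem 1 show that it can save exponential space even when the original agents forget nothing.

The lower bounds have two limits of scope. They concern policy tables, rather than the length of a succinct description of the diagram. They also require outcome distributions to be preserved. When the leaves have distinct payoffs for some agent, this is the same as preserving the distribution of that agent's total utility. The bounds therefore do not contradict the equivalences in [1], but limit how far those can be strengthened.

### 5.2 Future Work

We have not determined the best power of $N$ in Theorem 1, or of $\log^*N$ in Theorem 2. We also leave open the cost of preserving only the values of all zero-sum payoff assignments, with no correspondence between strategies.

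## A Proofs

### A.1 Transformations between Game Representations

Under perfect recall, an agent's information sets form a forest. The parent of $I$ is the information set of the agent's last move before $I$.

#### Proof of Proposition 1

For each chance node of $\mathcal E$, create an independent chance variable with that node's distribution. For each information set $I$, create a binary chance variable $R_I$ and a decision $D_I$ whose only parent is $R_I$. If $I$ is a root of its forest, set $R_I=1$. If the agent's last move before $I$ is action $e$ at $J$, set $R_I=R_J\cdot\mathbf 1[D_J=e]$.

Call a leaf $z$ *active* if the chance variables agree with its path and, for each agent's last move $(J,e)$ on that path, $R_J=1$ and $D_J=e$. Exactly one leaf is active, and a childless variable $O$ records it. Give each agent one utility variable per leaf $z$, whose parents are the variables just named. It pays that agent's payoff at $z$ if $z$ is active, and zero otherwise.

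Let $f^i$ use the given distribution at $I$ in both contexts of $D_I$, and let $g^i$ read off the context $R_I=1$. Matched profiles give each leaf the same probability. The size is at most $2N$.

To check recall, fix $I$ and another information set $J$ of the same agent that is not below $I$. Let $Z$ consist of a new parent of $D_J$, together with all $R_{J'},D_{J'}$ of this agent with $J'$ outside the subtree of $I$. The utility descendants of $D_I$ have no parents in $Z$. In the moralised ancestral graph for the d-separation test, the only possible neighbour of $Z$ outside $Z$ is therefore $R_I$. So $D_I$ does not rely on $D_J$. Reliance always points down the forest and is acyclic.

For the second statement, give each agent one decision that selects a pure strategy. There are at most $2^N$ of these, and Kuhn's theorem supplies the maps. ∎

#### Proof of Theorem 2(a)

We use the following result [5, Lemma 2.4]. For every $p\ge2$ and $\delta>0$ there are random integers $1\le t_1<\dots<t_p\le T$ such that $\mathrm{tv}(t_I,t_J)\le\delta$ whenever $I,J\subseteq\{1,\dots,p\}$ have equal size. Here $T$ is a tower of $p-1$ copies of a number that is $O(p^2/\delta)$.

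Take $q=\lfloor(\log^*N-2)/6\rfloor$, $p=2q$ and $\delta=\varepsilon2^{-p}$. For large $N$ the base of the tower is at most $\mathrm{tow}(p)$. Since $y^y\le2^{2^y}$, we obtain $T\le\mathrm{tow}(3p)\le\log_2N$.

*Compressing the tree.* Put $\lambda=(N+1)^{1/q}$. If the subtree of an information set in its forest has $s$ members, give it level $\lfloor\log_\lambda s\rfloor\in\{0,\dots,q-1\}$. A *piece* is a connected component of information sets of equal level. Each play meets at most $q$ pieces per agent. A piece has fewer than $\lambda$ bottom elements, because their subtrees are disjoint.

A *plan* for a piece chooses an action at each of its information sets that the plan's earlier actions do not rule out. A plan is determined by its last information set and action on each path from the top to a bottom element. So there are at most $N^\lambda$ plans.

Let $\mathcal E'$ be the game in which an agent who enters a piece chooses a plan, which is then executed automatically. It has at most $p$ agent moves per play. Any pure strategy in either of $\mathcal E,\mathcal E'$ has an outcome-equivalent pure strategy in the other.

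*The MAID.* Hidden root variables draw $t$ and all chance moves of $\mathcal E$. For each agent $i$ and time $\tau\le T$, a chance variable $Y^i_\tau$ is computed from the roots and the earlier decisions. If $\tau=t_j$ and the $j$th agent move of $\mathcal E'$ belongs to $i$, it shows the piece being entered. Otherwise it is blank.

The decision $D^i_\tau$ observes $Y^i_\tau$ and all of the agent's earlier observations and decisions. It has $N^{\lceil\lambda\rceil}$ values, which are mapped onto the plans for the piece, or ignored after a blank. The outcome is the leaf reached. This MAID has perfect recall, and for large $N$ its size is at most
$$2T\big((N+1)N^{\lceil\lambda\rceil}\big)^T=2^{O(\lambda\log^2N)}\le2^{N^{7/\log^*N}}.$$

*Equivalence.* Let $f^i(\sigma^i)$ sample plans from $\sigma^i$ and ignore the time. If both agents do this, the outcome distribution is exact. To define $g^i(\pi^i)$, sample a pure policy from $\pi^i$ and a private copy of $t$. Play as that policy would if the agent's own moves were called at times $t_1,t_2,\dots$, and apply Kuhn's theorem to this mixture.

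Suppose Bob uses $f^B(\sigma^B)$ and Alice uses a pure policy. For a play $z$ of $\mathcal E'$, let $I(z)$ be the positions of her moves. Let $P_u(z)$ be the probability of $z$ when her moves are called at the list of times $u$. The probability of $z$ is $\mathbb E P_{t_{I(z)}}(z)$ in the MAID and $\mathbb E P_{(t_1,\dots,t_{|I(z)|})}(z)$ under $g^A$. For fixed $I$ and $u$ we have $\sum_{z:I(z)=I}P_u(z)\le1$. Summing over $I$ bounds the total variation distance by $2^p\delta=\varepsilon$. Averaging over pure policies, and exchanging the agents, completes the proof. ∎

### A.2 Lower Bounds

By unfolding, it suffices to consider timeable perfect-recall EFGs as models.

#### Proof of Lemma 1

A *table* $x$ for Alice lists her decoys, an answer $x(q)$ for each string $q$ of between $1$ and $m+2$ queries, and a report $x^*(q)$ for each string of $m+2$ queries. A table is a pure strategy, and a uniformly random table reproduces uniform play. Define Bob's table $y$ likewise. A word and two tables determine a leaf $P_\rho(x,y)$.

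In the *basic experiment*, draw independent uniform tables and play $f^A(x)$ against $f^B(y)$ in $\mathcal F$. The outcome is within $\varepsilon$ of uniform play. Except with probability $\varepsilon$, it equals $P_\rho(x,y)$ for its own word $\rho$.

Give information set number $j$ of $\mathcal F$ the *time* $2j$ if it is Alice's and $2j+1$ if it is Bob's. An agent's *sequence* at a node lists their earlier information sets and actions. Each agent has at most $S+1$ sequences. Let $r_s(x)$ be the product of the probabilities that $f^A(x)$ gives to the actions in $s$.

The probability of reaching a node is a product of a chance factor, $r_s(x)$, and the corresponding factor for Bob. Consequently:

> (∗) Given that a node is reached, $x$ and $y$ are independent. The law of $x$ is proportional to $r_s(x)$, where $s$ is Alice's sequence there.

All definitions and arguments below apply to both agents.

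**Step 1: few answers are exposed.** An *item* is a pair $(q,v)$ of a query string and a value. It is *true* if $x(q)=v$. It is *exposed* by the first action of Alice after which its probability of being true, under (∗), is at least $4/n$. Its exposure time is the time of that action, or $\infty$ if there is none.

Let $L$ be the set of items exposed during the play, and let $Z$ be the number of these that are true. Conditioning at the moment of each exposure gives $\mathbb EZ\ge(4/n)\mathbb E|L|$.

The set $L$ is determined by Alice's final sequence. For a fixed set $L$ and uniform $x$, independence of the table entries gives $\mathbb E e^Z\le e^{2|L|/n}$. Summing over the final sequences shows that, in the experiment, $\mathbb E e^{Z-2|L|/n}\le S+1$. Jensen's inequality gives $\mathbb EZ-(2/n)\mathbb E|L|\le\ell$. Hence
$$\mathbb EZ\le2\ell.\tag{1}$$

**Step 2: exposures occur in order.** Fix $\rho\in W$. Each answering move $u$ in $P_\rho(x,y)$ has a true item, consisting of the mover's queries so far and the answer. Let $\tau(u)$ be its exposure time. Suppose that $u$ is a move of Alice whose answer is passed to Bob, and that $u'$ is a later move of Bob. We claim that
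$$\Pr[\tau(u')<\tau(u)]\le8\ell/n.\tag{2}$$

Consider any true item $\iota$ of Bob with the length appropriate to $u'$. If $\iota$ is the item of $u'$, then $y$ and $\iota$ determine the item of $u$. Indeed, Alice's queries up to $u$ are Bob's decoys or his answers to prefixes of the string in $\iota$, and her answer is an entry of that string. Call the item so computed $\iota^*$.

Condition on $y$ and on the node just after $\iota$ is exposed. If $\iota^*$ is not yet exposed, then by (∗) it is true with probability less than $4/n$. Summing over Bob's true exposed items and using (1) proves (2).

**Step 3: the schedules.** Call a run *good* if:

- $O=P_\rho(x,y)$ for its word $\rho$;
- both agents' items for move $m+1$ of $O$ are exposed;
- no event bounded in (2) occurs, for any word or either order of the agents.

The leaf of $\mathcal F$ determines $O$. By (∗), an agent's item for move $m+1$ of $O$ is therefore true but unexposed with probability at most $4/n$. So a run is bad with probability at most $\varepsilon+8/n+8|W|(m+2)^2\ell/n$.

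On a good run, write $A_l$ and $B_l$ for the agents' $l$th moves in $O$. For $j\le m$ put
$$a_j=\min_{j\le l\le m+1}\tau(A_l),\qquad b_j=\min_{j\le l\le m+1}\tau(B_l).$$
These are finite and non-decreasing in $j$.

Suppose $A_j$ precedes $B_i$ in $\rho$, and let $A_{j'}$ end the run of consecutive $A$s containing $A_j$. Its answer is passed to Bob, so $\tau(A_{j'})\le\tau(B_l)$ for all $l\ge i$. Thus $a_j\le b_i$, and parity makes this strict. The other order is symmetric, so $(a,b)$ realises $\rho$.

On a bad run, give the $j$th letter of $\rho$ time $2j$ or $2j+1$, according to its owner. This defines $Q$ and proves (i).

**Step 4: choosing reports late.** Alice uses the following procedure. She first draws her decoys, her table of answers and a key $K$, independently and uniformly. She leaves her table of reports unfilled. For a partial table $\xi$, let $\bar r_s(\xi)$ be the mean of $r_s$ over its completions. There are two operations.

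- *Acting.* At an information set, she extends her sequence from $s$ to $s'$ with probability $\bar r_{s'}(\xi)/\bar r_s(\xi)$.
- *Filling.* To fill one entry, she extends $\xi$ to $\xi'$ with probability $\bar r_s(\xi')/(n\,\bar r_s(\xi))$.

Suppose an action exposes a true item whose string $q$ has length $m+1$. She can now compute the schedule $a(q)$ that Step 3 would give for these queries, since items exposed later cannot affect the minima. For each $c\in\mathbb Z_n$, she also knows the record $H(q,c)$ that she would have with queries $(q,c)$.

She immediately fills the entries $x^*(q,c)$ one by one. She couples each maximally with
$$K(q,c)+\mu^A\big(H(q,c),a(q)\big).$$
This quantity is uniform given the past, because $K(q,c)$ has not been used before. Call $(q,c)$ a *miss* if the two values differ. Simultaneous exposures are handled in a fixed order, and all remaining entries are filled when the game ends.

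The probabilities of the operations telescope. When presented with the information sets of $s$, she takes its actions and produces table $x$ with probability $r_s(x)$ divided by the number of tables. So against any opponent, her table and the leaf have the same joint law as when she plays $f^A(x)$ with $x$ uniform.

Fixing her randomness gives a pure strategy $\pi^A$ and a key $K^A$. Define Bob's pair independently in the same way. The tables and the leaf then have their law from the basic experiment, and (iii) holds.

**Step 5: misses are rare.** The quantity $\ln\bar r_s(\xi)$ starts at zero and ends at most zero. An action decreases it, in conditional expectation, by the entropy of that action. A filling increases it by the Kullback–Leibler divergence of the new entry from uniform.

By the chain rule, the expected sum of the action entropies is at most the entropy of Alice's final sequence, which is at most $\ell$. The expected sum of the divergences is therefore at most $\ell$. By (1), the expected number of coupled fillings is at most $2\ell n$. Pinsker's inequality and Cauchy–Schwarz give
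$$\mathbb E[\text{number of misses}]\le\sqrt{2\ell n\cdot\ell/2}=\ell\sqrt n.$$

Fix $\rho$, and let $u$ be Bob's move between $A_{m+1}$ and $A_{m+2}$. If a miss $(q,c)$ is Alice's query string in $P_\rho(x,y)$, then it determines the item of $u$, given her decoys and table of answers. On a good run, this item is unexposed when the miss is created.

By Step 4 we may treat Bob as playing $f^B(y)$. Given Alice's randomness and the current node, an unexposed item of Bob is then true with probability less than $4/n$. So the probability of a good run in which her query string under $\rho$ is a miss is at most $4\ell/\sqrt n$.

Sum over words and agents, and add the probability of a bad run. The total is at most $\varepsilon+\eta$. Outside these events both reports decode correctly, which proves (ii). ∎

#### Proof of Theorem 1

Let $w$ be uniform on $\{AB,BA\}$. The game has at most $4n^{14}$ nodes, and schedules are single numbers. Apply Lemma 1 to an $\varepsilon$-equivalent model.

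Write $d_j,q_j,v_j$ for Alice's decoys, queries and answers, with primes for Bob's. Both records contain
$$\omega=(v_2,q_3,v_3)=(q'_2,v'_2,q'_3).$$
Under uniform play, given $\omega$ and the word, the records are uniform subject to
$$AB:\ (q_1,v_1,q_2)=(d'_1,q'_1,v'_1),\qquad BA:\ (d_1,q_1,q_2)=(q'_1,v'_1,d'_2).\tag{3}$$

*The messages.* Let $\theta(\omega)$ be the least threshold at which $\hat p=Q(a\le\theta\mid\omega)$ or $\hat p'=Q(b\le\theta\mid\omega)$ reaches $1/2$. By parity, only one of these probabilities increases at any threshold. So $1/2$ lies between $\hat p$ and $\hat p'$. If $Q(\omega)=0$, set both to $1/2$ and choose $\theta(\omega)$ arbitrarily.

Use the bits $\mathbf 1[a\le\theta(\omega)]$ and $\mathbf 1[b\le\theta(\omega)]$ as $\mu^A$ and $\mu^B$. Call it a *violation* if the first mover in the word has bit $0$ and the second has bit $1$. Violations never occur under $Q$.

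*Returning to the tree.* Draw the pairs from Lemma 1(ii), and play $g^A(\pi^A)$ against $g^B(\pi^B)$ in the relay game. Decode the reports, reading any value other than $1$ as $0$.

The pairs are independent and the reports are unobserved. So the probability of a word, compatible records and bits is $w(\rho)$ times one factor for each agent, depending on that agent's record and bit. Given the word and records, the bits are therefore independent, and the law of each depends only on its owner's record.

Keep these conditional laws, extending them arbitrarily where undefined, and replace the law of the word and records by uniform play. Call the result $P$. This replacement costs at most $2\varepsilon$ in total variation, passing to the tree costs $\varepsilon$, and decoding costs $\varepsilon+\eta$. Thus $P$ is within $\delta=4\varepsilon+\eta$ of the corresponding law under $Q$.

Under $P$ and given $\omega$, let $p,p'$ be the means of the two bits. Let $V$ be the sum, over the two words, of the conditional probability of a violation. With expectations over uniform $\omega$,
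$$\mathbb EV\le2\delta,\qquad|p-p'|\le V,\qquad\mathbb E|p-\hat p|\le2\delta,\qquad\mathbb E|p'-\hat p'|\le2\delta.$$
The second inequality holds because each record's law is the same under both words. The last two follow by testing $P$ and $Q$ against functions such as $\mathrm{sign}(p-\hat p)\cdot(\text{bit}-\hat p)$. Since $1/2$ lies between $\hat p$ and $\hat p'$, we obtain $\mathbb E|p-1/2|\le6\delta$.

*A chain of records.* Given $\omega$, draw a record $H_0$ for Alice. Then draw records $H_1,\dots,H_4$ alternately for Bob and Alice, each conditionally on the last, using the words $AB,BA,AB,BA$. Draw a bit for each record from its conditional law.

By (3), the only entries of $H_2$ inherited from $H_0$, other than $\omega$, are $d_1$ and $q_1$. The only such entry of $H_3$ is $d_1'$, and $H_4$ has none. So $H_0$ and $H_4$ are independent given $\omega$.

With probability $p(1-p)$ the first bit is $0$ and the last is $1$. One of the four steps is then a violation, so $p(1-p)\le2V$. Hence
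$$\tfrac14=\mathbb E\big[p(1-p)+(p-\tfrac12)^2\big]\le4\delta+3\delta.$$

With $\varepsilon\le1/200$ this forces $\eta>1/100$, so $\ln(S+3)=\Omega(\sqrt n)$. Take $n=\lfloor(N/4)^{1/14}\rfloor$. ∎

#### Proof of Lemma 2

We first find 19 words with leak $\Omega(1/k)$, and then repeat them.

**Step 1: rigid sets.** For distinct non-negative integers, let $h(s,t)$ be the position of the highest binary digit at which they differ, counting from zero. If $r<s<t$, then $h(r,s)\ne h(s,t)$, and the larger of the two is $h(r,t)$.

The *heights* of a finite set $Y$ are the values of $h$ on consecutive elements. Its *cells* are the closed intervals between consecutive elements. Let $\Gamma(Y)$ be the set of heights, which contains $h(s,t)$ for all distinct $s,t\in Y$. Call $Y$ *monotone* if its heights strictly increase or strictly decrease. Its *derivative* $Y'$ is then $\Gamma(Y)$ with the smallest element removed, so $|Y'|=|Y|-2$.

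Define $\Lambda_0(B)=B$ and
$$\Lambda_k(B)=B\cup\big\{2^j\lfloor u/2^j\rfloor,\ \ 2^j\lfloor u/2^j\rfloor+2^j\ :\ u\in B,\ j\in\Lambda_{k-1}(\Gamma(B))\big\}.$$
If $|B|\le m$, induction gives $|\Lambda_k(B)|\le(3m)^{k+1}$.

A set $Y$ with at least two elements is **$k$-rigid** if some *witness* $z\in[\min Y,\max Y]$ belongs to $\Lambda_k(B)$ for every finite $B$ that meets all cells of $Y$. Supersets of $k$-rigid sets are $k$-rigid.

*Claim 1.* For $k\ge1$, the set $Y$ is $k$-rigid if some height exceeds both neighbouring heights, or if $Y$ is monotone and $Y'$ is $(k-1)$-rigid.

In the first case, take consecutive elements $y_1<y_2<y_3<y_4$ whose middle height $j$ is the largest. Any $s\in B\cap[y_1,y_2]$ and $t\in B\cap[y_3,y_4]$ satisfy $h(s,t)=j$ and $\lfloor t/2^j\rfloor=\lfloor y_3/2^j\rfloor$. So $2^j\lfloor y_3/2^j\rfloor$ is a witness.

In the second case, suppose $y_0<\dots<y_p$ have increasing heights $h_1<\dots<h_p$. Take $u\in B\cap[y_0,y_1]$. For $2\le i<p$, any $t\in B\cap[y_i,y_{i+1}]$ has $h(u,t)\in[h_i,h_{i+1}]$. So $\Gamma(B)$ meets all cells of $Y'$, and a fixed witness $j\in[h_2,h_p]$ for $Y'$ belongs to $\Lambda_{k-1}(\Gamma(B))$. Since $j>h_1$, we have $\lfloor u/2^j\rfloor=\lfloor y_0/2^j\rfloor$. Therefore $2^j\lfloor y_0/2^j\rfloor+2^j\in(y_0,y_p]$ is a witness for $Y$. For decreasing heights, use the last cell and the witness $2^j\lfloor y_p/2^j\rfloor$. This proves the claim.

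Let $\Phi(Y)$ count the derivatives that can be taken before a non-monotone set appears. If $Y$ has at least $2k+2$ elements, all below $\mathrm{tow}(k)$, then $\Phi(Y)<k$. Otherwise $k$ derivatives would leave two elements below $1$.

*Claim 2.* Let $L<X_1<X_2<R$ be sets of non-negative integers below $\mathrm{tow}(k)$, with $|L|,|R|\ge2k+1$ and $|X_1|,|X_2|\ge2k+2$. If their union $U$ is not $k$-rigid, then
$$\Phi(X_1)+\Phi(X_2)\ge2\Phi(L\cup R)+1.$$

We use induction on $k$, the case $k=0$ being vacuous. By Claim 1, the heights of $U$ first decrease and then increase, with either phase possibly empty. So at least one of $X_1,X_2$ is monotone. This settles the case in which $L\cup R$ is not monotone.

Suppose $L\cup R$ has increasing heights. Since $|L|\ge3$, the first two heights of $U$ increase, and so all of them do. For any subset of $U$, the derivative is then obtained by deleting the first two elements and applying the increasing map $u\mapsto h(\min U,u)$. The derivatives of $X_1$, $X_2$ and $L\cup R$ therefore form a configuration of the same kind for $k-1$. Their union lies in $U'$, which is not $(k-1)$-rigid by Claim 1. Apply the induction hypothesis and add $2$ to each side. Decreasing heights are symmetric.

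**Step 2: the words.** Put $D=\lceil1000k\ln k\rceil$, $p=4k+2$ and $m=2D(3p+1)$.

There are 16 *block words*, indexed by $\varphi,\psi\in\{1,2,3,4\}$. Cut Alice's moves into blocks ending at the indices congruent to $\varphi$ modulo $4$, and at $m$. Cut Bob's in the same way using $\psi$. Alternate the blocks, starting with Alice and skipping any absent block at the end.

There are three *sparse words*. Divide Bob's moves into $3p+1$ runs of length $2D$, leaving $3p$ slots between runs. Divide the slots into consecutive groups of sizes $p/2,p,p,p/2$. Put Alice's first $p$ moves, one per slot, in the second group, in the third group, or in the two outer groups. Put her other moves at the end.

Let $w_0$ be uniform on these 19 words. Take any random triple in the definition of $\mathrm{Leak}_{\mathrm{tow}(k)}(w_0)$, with value $\Delta$. We will show that $\Delta=\Omega(1/k)$, and may assume $\Delta<1/38$. Given any one word, the conditional laws of $a$ and of $b$ are then within $O(\Delta)$ of their unconditional laws.

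**Step 3: block words rule out stable witnesses.** For schedules with entries below $\mathrm{tow}(k)$, define
$$\mathrm{rk}_a(z)=|\{j:a_j<z\}|,\qquad\mathrm{dist}(a,b)=\max_z|\mathrm{rk}_a(z)-\mathrm{rk}_b(z)|,$$
$$C(a)=\big\{z\in\Lambda_k(\{a_1,\dots,a_m\}):0<\mathrm{rk}_a(z)<m\big\}.$$
Let $s_a(z)$ be the distance from $a$ to the nearest schedule $a'$ with $z\notin C(a')$, capped at $D$. This is $1$-Lipschitz in $a$. Call $a$ *marked* if $s_a(z)=D$ for some $z$.

For $z\in C(a)$ put
$$P_a(z)=\frac{e^{s_a(z)/100}}{Z_a},\qquad Z_a=e^{D/200}+\sum_{z\in C(a)}e^{s_a(z)/100}.$$
Let $M_a=\sum_zP_a(z)\le1$. If $a$ is marked, then $M_a\ge1/2$. Put $\nu=2(3m)^{k+1}e^{-D/200}$, which is at most $1/k^2$ for large $k$.

Suppose $(a,b)$ realises the block word $(\varphi,\psi)$. The moves with times below any $z$ form a prefix of that word. In a prefix, the two letter counts differ by at most $8$, and at most one block is incomplete. Hence $\mathrm{dist}(a,b)\le8$, and every $z\in C(a)\cap C(b)$ satisfies
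$$\mathrm{rk}_a(z)\equiv\varphi\quad\text{or}\quad\mathrm{rk}_b(z)\equiv\psi\pmod4.$$

Points of $C(a)\setminus C(b)$ have $s_a\le8$, so they contribute at most $\nu e^{D/200}$ to $Z_a$. It follows that $Z_a\le(e^{0.08}+\nu)Z_b\le1.1Z_b$, and that $P_b\ge0.8P_a$ on $C(a)\cap C(b)$. The same holds with $a$ and $b$ exchanged. Therefore
$$P_a(\mathrm{rk}_a\equiv\varphi)+P_b(\mathrm{rk}_b\equiv\psi)\ \ge\sum_{z\in C(a)\cap C(b)}\min\big(P_a(z),P_b(z)\big)\ \ge\ 0.4(M_a+M_b)-\nu.$$

Take expectations given each block word, replace the conditional laws of $a$ and $b$ by the unconditional ones, and average over $\varphi,\psi$. The left side becomes $\mathbb E(M_a+M_b)/4$, and the total error is $O(\Delta)$. Thus $\mathbb E(M_a+M_b)=O(\Delta+\nu)$, and
$$\Pr[b\text{ is marked}]=O(\Delta+\nu).\tag{4}$$

**Step 4: sparse words force them.** Couple the three conditional laws for the sparse words so that, except with probability $O(\Delta)$, Bob's three schedules equal one schedule $b$ drawn from the unconditional law. Let $X_1$, $X_2$ and $L\cup R$ be the sets of Alice's first $p$ times in the three words. When the coupling succeeds, their union $U$ has one point in each slot of $b$.

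Suppose $U$ is $k$-rigid with witness $z$. There are $2D$ entries of $b$ between consecutive points of $U$, and $2D$ beyond each end. So any $b'$ with $\mathrm{dist}(b,b')<D$ meets every cell of $U$ and has $0<\mathrm{rk}_{b'}(z)<m$. Then $z\in C(b')$, and so $b$ is marked.

By (4) and Claim 2, the quantity $\Phi(X_1)+\Phi(X_2)-2\Phi(L\cup R)$ is at least $1$ except with probability $O(\Delta+\nu)$. Its absolute value is at most $2k$. Its expectation is $O(k\Delta)$, because the laws of the three sets are within $O(\Delta)$ of each other. Hence $1=O(k(\Delta+\nu))$. Since $\nu\le1/k^2$,
$$\delta:=\mathrm{Leak}_{\mathrm{tow}(k)}(w_0)=\Omega(1/k).$$

**Step 5: repetition.** Consider functions $\alpha(a,\rho)$ and $\beta(b,\rho)$ with values in $[-1,1]$ and with mean zero over $\rho\sim w_0$ for every schedule. For any law of realising triples with $\rho\sim w_0$, some such pair has $\mathbb E(\alpha+\beta)\ge\delta$. Indeed, functions of the form $\mathbf 1[\rho\in G(a)]-w_0(G(a))$ attain the two total variation distances.

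By the minimax theorem, one pair $(\alpha,\beta)$ works for all these laws. Let $\gamma(\rho)\in[-2,2]$ be the minimum of $\alpha+\beta$ over schedules realising $\rho$. Then $\mathbb E_{w_0}\gamma\ge\delta$.

Let $w$ concatenate $r=\lceil128/\delta^2\rceil$ independent words $\rho_1,\dots,\rho_r$ from $w_0$. Split schedules into corresponding parts $a^j,b^j$, and define the sets of words
$$G^A(a)=\Big\{\sum_j\alpha(a^j,\rho_j)\ge\tfrac{r\delta}4\ \text{ or }\ \sum_j\gamma(\rho_j)<\tfrac{r\delta}2\Big\},\qquad G^B(b)=\Big\{\sum_j\beta(b^j,\rho_j)\ge\tfrac{r\delta}4\Big\}.$$
Every word of $w$ realised by $(a,b)$ lies in their union. By Hoeffding's inequality, their $w$-measures are at most $2e^{-r\delta^2/32}$ and $e^{-r\delta^2/32}$. So
$$\mathrm{Leak}_{\mathrm{tow}(k)}(w)\ge1-3e^{-4}>0.9.$$
There are $19^r=2^{O(k^2)}$ words, each with $rm=O(k^4\log k)$ moves per agent. ∎

#### Proof of Theorem 2(b)

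Take $w$ from Lemma 2 with $k=\log^*N+2$, and put
$$n=\Big\lfloor\big(N/(2|W|)\big)^{1/(4m+10)}\Big\rfloor.$$
The relay game has at most $N$ nodes. For large $N$ we have $n=N^{\Omega(1/(k^4\log k))}\ge2^{|W|}$, so subsets of $W$ can be encoded in $\mathbb Z_n$. Read unused codes as the empty set.

Consider a unilaterally $\varepsilon$-equivalent model of size $S$. We may assume $S\le2^N$, so the schedules in Lemma 1 have entries below $\mathrm{tow}(k)$. Under $Q$, choose sets $G(a)\subseteq W$ such that
$$\mathrm{tv}\big(\mathrm{law}(\rho,a),\,w\otimes\mathrm{law}(a)\big)=\mathbb E\big[\mathbf 1[\rho\in G(a)]-w(G(a))\big].$$
Let $\mu^A$ encode $G(a)$, and let $\hat G$ be the set given by Alice's decoded report. The statistic $\mathbf 1[\rho\in\hat G]-w(\hat G)$ lies in $[-1,1]$ and depends only on $(K^A,O)$.

In the relay game, play $g^A(\pi^A)$ against a uniformly random table $y$. Then $\hat G$ is independent of $\rho$, so the statistic has mean zero. By unilateral equivalence and Lemma 1(iii), its mean in the model is at most $2\varepsilon$. Replacing $\hat G$ by $G(a)$ changes the mean by at most $2(\varepsilon+\eta)$.

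Alice's term in the leak is therefore at most $4\varepsilon+2\eta$, and the same holds for Bob's. Lemma 2 gives $0.9\le8\varepsilon+4\eta$, so $\eta\ge1/40$. Thus
$$\ln(S+3)\ge\frac{\sqrt n}{960|W|(m+2)^2}=N^{\Omega(1/(k^4\log k))},$$
and $S\ge2^{N^{1/(\log^*N)^5}}$ for all large $N$. ∎
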